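# Sharp Deterministic Bounds for Restricted Isometry at Low Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Compressed Sensing (CS) matrix $\Phi\in\mathbb R^{m\times n}$ should nearly preserve the length of every $k$-sparse signal. We ask how well the best matrix can do when $n\ge 2m$ and $3\le k=o(\log m)$. In this range, the structural bound of Sarvotham and Baraniuk exceeds the Welch bound by a factor below $2\sqrt k$. We replace this factor by one that is linear in $k$ and larger for every $k\geq3$. For $n=2m$, the optimal Restricted Isometry constant is $(1+o(1))\sqrt{\lfloor k^2/4\rfloor/m}$. For $n=rm$, with $r$ a fixed integer and $k\to\infty$, it is $(1+o(1))(1-1/r)k/\sqrt m$, and every asymptotically optimal matrix resembles a union of mutually unbiased bases. Equi-angular tight frames are suboptimal there, but they are asymptotically optimal when $n/m$ is large compared with $k^2$. The main tool is a new Turán theorem for weighted graphs.

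## I. Introduction

### A. Compressed Sensing and Restricted Isometry

In CS, a signal $x\in\mathbb R^n$ with at most $k$ non-zero entries is recovered from $m<n$ measurements $\Phi x$. Recovery is stable when all submatrices of $\Phi$ with a few times $k$ columns are close to isometries [1]. It is therefore natural to ask how close they can be for a given problem size.

For $k=2$, this is the problem of packing lines, which equi-angular tight frames solve whenever they exist. We study $k\ge3$, where the answer turns out to be different.

### B. Notations and Definitions

Let $\rho_{\max}$ and $\rho_{\min}$ be the largest and smallest squared singular values among the $m\times k$ submatrices of $\Phi$. Following [2], the *RIP ratio* is $R(\Phi,k)=\rho_{\max}/\rho_{\min}$. We also write
$$\delta(\Phi,k)=\frac{R(\Phi,k)-1}{R(\Phi,k)+1},\qquad \delta^*(n,m,k)=\inf_{\Phi\in\mathbb R^{m\times n}}\delta(\Phi,k),$$
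with $\delta=1$ if $\rho_{\min}=0$. Thus $\delta(\Phi,k)$ is the least Restricted Isometry constant of a scalar multiple of $\Phi$. It is attained when $\rho_{\max}+\rho_{\min}=2$. We make no assumption on the column norms.

The Welch bound [3] is
$$\mu=\sqrt{\frac{n-m}{m(n-1)}}.$$
An *equi-angular tight frame* (ETF) has unit columns whose pairwise inner products are all $\pm\mu$. Orthonormal bases of $\mathbb R^m$ are *mutually unbiased* if all inner products between different bases are $\pm1/\sqrt m$. Finally, $a_+=\max\{a,0\}$.

### C. Contributions

The main theorem of Sarvotham and Baraniuk [2], the *structural bound*, says that $R(\Phi,k)$ is at least the ratio of the extreme zeros of $\frac{d^{n-k}}{dx^{n-k}}[x^{n-m}(x-1)^m]$. This is a Jacobi polynomial. For $n\geq 2m$ and $k=o(\log m)$, its classical Hermite limit turns the bound into
$$\delta(\Phi,k)\ge(1+o(1))\,h_k\,\mu, \tag{1}$$
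where $h_k<2\sqrt k$ is the largest zero of the Hermite polynomial $He_k$.

Other converse bounds known to us give no better order when $n$ is polynomial in $m$. The bound of [4, Theorem 6.8] has order $\sqrt{k/m}$. Gelfand widths [5] become effective only when $k\log(n/k)$ is comparable to $m$. Alon's bound [6] gains more than a constant over $\mu$ only for superpolynomial $n$.

Faster growth in $k$ is known for two quantities that ignore the signs of the Gram matrix. Schnass and Vandergheynst [7] bound the cumulative coherence below by $(k-1)\mu$. Kümmerle and Mixon [8, Theorem 4] obtain order $k^{3/4}\mu$ for the restricted norm of the entrywise absolute value of $\Phi^T\Phi-I$. Both quantities are *upper* bounds on $\delta$, so these results do not bound $\delta$ from below. For real ETFs, equality in $\delta\le(k-1)\mu$ is tied to cliques in an associated graph [9], [10]. We extend that connection to arbitrary matrices.

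Our key results are the following.

1. We prove a converse bound of order $k\mu$ that improves (1) for every $k\ge3$ in this range.
2. We show that its constant is optimal in several regimes, including every such $k$ when $n=2m$.
3. For bounded $n/m$ and growing $k$, we determine which matrices attain it.

The achievable side uses known estimates for unions of bases, as in Gribonval and Nielsen [11]. The converse uses the method of Motzkin and Straus [12] and a weighted Turán theorem. The closest result to the latter that we know is the doubly nonnegative Motzkin–Straus inequality of Liu, Tang and Zhang [13], which corresponds to graphs with a single non-zero edge weight. Their proof and ours both descend from the random greedy proof of the Caro–Wei bound.

### D. Organization of the Paper

Section II states the main Theorems. Section III proves the inequalities for weighted graphs, and Section IV transfers them to matrices. Section V gives the matching constructions, and Section VI concludes.

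## II. Main Results

### A. Turán Bound: Converse Bound for the RIP Ratio

**Definition 1.** For $k\ge3$ and $r\ge2$, let $\gamma_k(r)=k-1$ if $r\ge10^5k^2$. Otherwise let
$$\gamma_k(r)=\max\left\{\sqrt{2\lfloor k^2/4\rfloor},\ (k-1)\sqrt{1-1/r}\right\}.$$

**Theorem 1 (Turán Bound).** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds. If $n\ge2m$ and $3\le k\le c\log m$, then every $\Phi\in\mathbb R^{m\times n}$ satisfies*
$$R(\Phi,k)\ge\frac{1+\delta}{1-\delta},\qquad\text{where }\ \delta=(1-\epsilon)\,\gamma_k(n/m)\,\mu .$$

Equivalently, $\delta^*\ge(1-\epsilon)\gamma_k(n/m)\mu$. For polynomial $n$, the range of $k$ is optimal up to the value of $c$. Indeed, Gaussian matrices achieve $\delta=O(\sqrt{k\log n/m})$ [4], which is below the bound once $k$ is a large multiple of $\log n$.

### B. Achievable Bounds for the RIP Ratio

**Theorem 2 (Optimal Constants).** *Let $m\to\infty$, $n\geq 2m$ and $3\le k=o(\log m)$.*

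1. *We have $\delta^*(2m,m,k)\sim\sqrt{\lfloor k^2/4\rfloor/m}$.*
2. *If $r\ge2$ is a fixed integer and $k\to\infty$, then $\delta^*(rm,m,k)\sim(1-1/r)k/\sqrt m$.*
3. *If real $m\times n$ ETFs exist, and $k=3$ or $n\ge10^5k^2m$, then $\delta^*(n,m,k)\sim(k-1)\mu$.*
4. *If $m$ is a power of $4$, $n\le m^2/2$ and $n/m\to\infty$, then $\delta^*(n,m,k)\sim(k-1)/\sqrt m$.*

In each of these cases, Theorem 1 is asymptotically an equality.

### C. Structure of Optimal Matrices

**Theorem 3 (Rigidity).** *Consider a sequence of real matrices with $n/m\to r\in[2,\infty)$, $k\to\infty$ and $k=o(\log m)$. Suppose that*
$$\delta(\Phi,k)\le(1+o(1))(1-1/r)\,k/\sqrt m.$$
*Then $r$ is an integer. Moreover, the normalized columns $\phi_i$ can be divided into $r$ classes of size $(1+o(1))m$ so that*
$$\sum_{i\ne j}\Big(\sqrt m\,|\langle\phi_i,\phi_j\rangle|-\mathbf 1\{i,j\text{ lie in different classes}\}\Big)^2=o(n^2).$$

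So the bound is attained only by matrices whose inner products match those of mutually unbiased bases in mean square.

### D. Numerical Comparison of the Bounds

The table lists limiting values of $\delta/\mu$ for $n=2m$ and fixed $k$. The last row is justified in Remark 1.

| $k$ | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|
| Structural bound [2] | 1.73 | 2.33 | 2.86 | 3.32 | 4.86 | 7.62 |
| Theorem 1 (optimal) | 2 | 2.83 | 3.46 | 4.24 | 7.07 | 14.14 |
| Real ETF | 2 | 3 | 4 | 5 | 9 | 19 |

## III. Turán Bounds for Weighted Graphs

### A. Kernels and Their Finite Samples

A *kernel* is a bounded symmetric Borel function $w:[0,1]^2\to[0,\infty)$. For $x\in[0,1]^K$, let $W(x)$ be the matrix with zero diagonal and off-diagonal entries $w(x_a,x_b)$. Call $x$ *typical* if its coordinates are distinct points of $(0,1)$ and every $(x_a,x_b)$ with $a\ne b$ is a Lebesgue point of $w$. Almost every $x$ is typical.

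**Definition 2.** Let $\lambda_k(w)$ be the essential supremum of $\lambda_{\max}(W(x))$ over $x\in[0,1]^k$. Let $\Lambda(w)$ be the supremum of $q^TW(x)q$ over typical $x$ of any length and probability vectors $q$. For $r>1$, call $w$ an *$r$-Welch kernel* if every bounded measurable $g\ge0$ satisfies
$$\iint w(x,y)^2g(x)g(y)\,dx\,dy\ \ge\ \Big(\int g\Big)^2-\frac1r\int g^2. \tag{2}$$

We first check that points may be repeated.

**Theorem 4.** *Let $w$ be a kernel.*

1. *If $x$ is typical and $a_1,\dots,a_k$ are indices, possibly repeated, then the matrix $(W(x)_{a_ia_j})$ has largest eigenvalue at most $\lambda_k(w)$.*
2. *We have $\lambda_k(w)\ge(k-1)\Lambda(w)$.*
3. *If $N$ has positive measure, then $\Lambda(w)$ is at least the mean of $w$ on $N\times N$.*

**Proof:** Draw $y_i$ independently and uniformly within distance $\eta$ of $x_{a_i}$, and let $\eta\to0$. If $a_i\ne a_j$, then $w(y_i,y_j)\to W(x)_{a_ia_j}$ in probability. If $a_i=a_j$, then $w(y_i,y_j)\ge0=W(x)_{a_ia_j}$. The largest eigenvalue of a nonnegative matrix is continuous and monotone in its entries, which proves the first statement.

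For the second, draw the $a_i$ independently from $q$. The expected average row sum is $(k-1)q^TW(x)q$. For the third, sample $K$ points of $N$, take $q$ uniform, and let $K\to\infty$. $\square$

### B. The Weighted Turán Theorem

**Theorem 5.** *Every $r$-Welch kernel satisfies $\Lambda(w)\ge1-1/r$. If equality holds, then $r$ is an integer, and there is a partition of $[0,1]$ into $r$ sets of equal measure such that, almost everywhere, $w=0$ within parts and $w=1$ between parts.*

**Proof:** We use the following inequality, valid for $a,b\ge0$ and $u\le1$:
$$(b-au)_+^2+(a-bu)_+^2-a^2-b^2\ \ge\ 2ab\,(u^2-2u). \tag{3}$$
To check it, assume $a\ge b$, so that $a-bu\ge0$. If $b\ge au$, the left side exceeds the right by $(a-b)^2u^2$. If $b<au$, the excess is $b(1-u)(2au-b-bu)$, which is also nonnegative.

We may assume $\Lambda=\Lambda(w)<1$. Let $x_1,x_2,\dots$ be independent uniform points, and define recursively
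$$f_0=1,\qquad t_j=f_{j-1}(x_j)_+,\qquad f_j(y)=f_{j-1}(y)-t_j\big(1-w(x_j,y)\big).$$
For a given $J$, put $s=\sum_{j\le J}t_j$ and $F_J=\sum_{j\le J}t_j^2$. Summing the identities $t_j^2=t_jf_{j-1}(x_j)$ gives
$$\sum_{i\ne j}t_it_j\,w(x_i,x_j)=F_J-2s+s^2, \tag{4}$$
where $i,j\le J$. Almost surely the left side is at most $\Lambda s^2$. Therefore
$$F_J\le2s-(1-\Lambda)s^2\le\frac1{1-\Lambda}. \tag{5}$$

Next we bound $\mathbb EF_J$ from below. Let $e_j=\mathbb E\int(f_j)_+^2=\mathbb Et_{j+1}^2$. Condition on $x_1,\dots,x_j$, and write $g=(f_j)_+$ and $P=\{f_j\ge0\}$. If $x_{j+1}\notin P$, then $f_{j+1}=f_j$. Outside $P$, the positive part of $f_j$ cannot decrease. Hence the conditional expected change of $\int(f_j)_+^2$ is at least
$$\iint_{P\times P}\Big[\big(g(y)-g(x)(1-w(x,y))\big)_+^2-g(y)^2\Big]dx\,dy.$$
Symmetrize in $x$ and $y$, apply (3) with $u=1-w$, and then apply (2). The integral is at least
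$$\iint(w^2-1)\,g(x)g(y)\,dx\,dy\ \ge\ -\frac1r\int g^2.$$
Thus $e_{j+1}\ge(1-1/r)e_j$. Since $e_0=1$,
$$\lim_{J\to\infty}\mathbb EF_J=\sum_{j\ge0}e_j\ge r. \tag{6}$$
Together, (5) and (6) give $\Lambda\ge1-1/r$.

Now suppose that $\Lambda=1-1/r$. Then $e_j=(1-1/r)^j$ for every $j$. In the step from $e_1$ to $e_2$, we have $g=w(x_1,\cdot)$ and $P=[0,1]$, and (3) must be an equality almost everywhere. When $u<0$, its excess is $(a-b)^2u^2$. So for almost every $(x,y,z)$,
$$w(y,z)>1\quad\Longrightarrow\quad w(x,y)=w(x,z).$$
For almost every $y$, it follows that $w>1$ almost everywhere on $N_y\times N_y$, where $N_y=\{z:w(y,z)>1\}$. Since $\Lambda<1$, Theorem 4 forces $N_y$ to be null. Hence $w\le1$ almost everywhere, and
$$1-1/r=\Lambda\ge\iint w\ge\iint w^2\ge1-1/r.$$

Thus $w$ is $\{0,1\}$-valued, and so are the $t_j$. The integers $F_J$ are at most $r$ and their means tend to $r$, so $r$ is an integer. No typical tuple forms an $(r+1)$-clique, since that would give $\Lambda\ge1-1/(r+1)$. By uniqueness in Turán's theorem for graphons [14, Ch. 16], a $K_{r+1}$-free graphon of density $1-1/r$ is the balanced complete $r$-partite one. $\square$

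### C. Bounds for Fixed $k$

**Theorem 6.** *Let $w$ be an $r$-Welch kernel with $r\geq 2$, and let $k\ge3$. Then $\lambda_k(w)\ge\gamma_k(r)\sqrt{1-1/r}$.*

**Proof:** Theorems 4 and 5 give $\lambda_k(w)\ge(k-1)(1-1/r)$. Two further bounds are needed.

**Part 1: the factor $\sqrt{2\lfloor k^2/4\rfloor}$.** By (2) with $g=1$, there is a typical $x\in[0,1]^K$ for which the mean squared entry of $W=W(x)$ is at least $(1-1/K)(1-1/r)$. Choose a probability vector $q$ that maximizes $\sum q_aq_bW_{ab}^2$. Rescale $W$ so that the maximum is $2$, and discard the indices outside the support of $q$. Since $K$ is arbitrary, Theorem 4 reduces the claim to finding $k$ indices, possibly repeated, whose matrix has an eigenvalue at least $2\sqrt{\lfloor k^2/4\rfloor}$.

Stationarity of $q$ gives $\sum_bq_bW_{ab}^2=2$ for every $a$. Comparison with two-point vectors gives $W_{ab}\le2$. Hence $\sum_bq_bW_{ab}\ge1$ for every $a$, and $v=q^TWq\ge1$.

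Draw a pair $(a,b)$ with probability $q_aq_bW_{ab}^2/2$. Both marginals equal $q$, and Cauchy–Schwarz gives
$$\mathbb EW_{ab}=\tfrac12\sum q_aq_bW_{ab}^3\ge 2/v.$$
Draw $j\ge2$ such pairs independently. Each row sum $D$ of the resulting $2j\times2j$ matrix satisfies
$$\mathbb ED\ge(2j-2)v+2/v\ge2j.$$
This settles $k=2j$.

For $k=2j+1\ge5$, add one independent index drawn from $q$. Its row sum has mean at least $k-1$. Every other row sum becomes $D+Z$, where, given the pairs, $Z$ has mean at least $1$ and second moment $2$. So $\mathbb E(D+Z)^2\ge(k-1)^2+2(k-1)+2=k^2+1$. The squared largest eigenvalue is at least the mean squared row sum, whose expectation is at least
$$\frac{(k-1)^2+(k-1)(k^2+1)}k=k^2-1.$$

For $k=3$, let $\Delta=W_{ab}$ be the largest entry, so that $2\le\Delta^2\le4$. Averaging over $q$ gives an index $d$ with $W_{ad}^2+W_{bd}^2\ge4$. Decrease these two entries to values $\alpha,\beta\in[0,\Delta]$ with $\alpha^2+\beta^2=4$, which cannot raise the largest eigenvalue. Then $\alpha\beta\ge\Delta\sqrt{4-\Delta^2}$. At $\sqrt8$, the characteristic polynomial takes the value
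$$\sqrt8\,(4-\Delta^2)-2\Delta\alpha\beta\le\sqrt{4-\Delta^2}\,\Big(\sqrt{8(4-\Delta^2)}-2\Delta^2\Big)\le0.$$
It therefore has a zero that is at least $\sqrt8$.

**Part 2: the factor $k-1$ when $r\ge10^5k^2$.** We may assume $k\ge4$ by Part 1, and $\Lambda(w)<1$ by Theorem 4. Fix $r'$ with $(200k)^2<r'<r$, and put $\tau=\sqrt{1-1/r'}$. By (6), some typical outcome of the process in Theorem 5 has $F_J>r'$. By (4),
$$\sum_{i\ne j}t_it_j\big(w(x_i,x_j)-\tau\big)=(1-\tau)s^2-2s+(1+\tau)F_J\ge(1+\tau)(F_J-r')>0. \tag{7}$$
By (5), we also have $t_i/s\le2/\sqrt{F_J}<1/(100k)$. Both strict inequalities survive a small perturbation and a rescaling of the $t_i$, so we may take them to be integers.

Montgomery [15] proved the following for $k\ge4$: if a graph on $N$ vertices has minimum degree at least $(1-\frac1{100k})N$, then its $k$-cliques admit nonnegative weights that sum to $1$ over the cliques through each edge. Apply this to the complete multipartite graph with part sizes $t_i$. The positive sum in (7) becomes a nonnegative combination of sums of $w-\tau$ over $k$-sets of the $x_i$. On one of these sets the mean of $w$ exceeds $\tau$, so $\lambda_k(w)\ge(k-1)\tau$. Let $r'\to r$. $\square$

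## IV. Turán Bound for the RIP Ratio

We now attach a Welch kernel to a sequence of CS matrices. We use two known results.

**Theorem 7 ([16], [17]; see also [14, Ch. 17]).** *Take a sequence of symmetric $n\times n$ matrices $B$, with $n\to\infty$ and entries in a fixed compact interval. Along a subsequence, there are measurable maps $\iota:[0,1]\to\{1,\dots,n\}$ with fibres of measure $1/n$, and there is one symmetric measurable family of probability measures $\nu_{xy}$ on the interval, such that for every continuous $f$,*
$$f(B_{\iota(x)\iota(y)})\longrightarrow\int f\,d\nu_{xy}\quad\text{in cut norm}.$$

We need two standard consequences of cut-norm convergence of uniformly bounded functions [14, Chs. 8 and 10]. First, integrals against any fixed bounded function of $(x,y)$ converge. Second, if one such function is placed on each edge of a fixed simple graph, the integral of their product converges. The second fact is the *counting lemma*.

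**Theorem 8 (Nikiforov [18]).** *For all $p\ge2$ and $\alpha>0$ there is $\alpha'>0$ with the following property. Every graph on $n$ vertices with at least $\alpha n^p$ cliques of size $p$ contains a complete $p$-partite graph with parts of size $\lfloor\alpha'\log n\rfloor$.*

### A. The Kernel of a Sequence of Matrices

In this subsection and the next, consider a sequence of matrices such that
$$n/m\to r\in[2,\infty),\qquad 3\le k=o(\log m),\qquad \delta=\delta(\Phi,k)\le Ck/\sqrt m,$$
where $C$ is fixed. Scale $\Phi$ so that $\rho_{\max}+\rho_{\min}=2$, and put $A=\sqrt m\,(\Phi^T\Phi-I)$. Every principal submatrix of $A$ of size at most $k$ then has norm at most $\delta\sqrt m\le Ck$. Form $B$ from $A$ by setting to zero the diagonal and all entries of magnitude greater than $3C$.

**Theorem 9.** *We have $\|A-B\|_F^2=o(n^2)$.*

**Proof:** All entries of $A$ have magnitude at most $Ck$, so the diagonal contributes $o(n^2)$.

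For $T\ge3C$, put $s=\lfloor k/2\rfloor\geq k/3$ and $u=\lceil C^2k^2/(T^2s)\rceil$. Then $u\le s$ and $u\le\max\{2,6C^2k/T^2\}$. A $u\times s$ block of off-diagonal entries, all greater than $T$, would have norm greater than $T\sqrt{us}\ge Ck$. This is impossible, because $u+s\le k$. The same holds for entries less than $-T$.

By the Kővári–Sós–Turán theorem [19], an $n\times n$ zero-one matrix with no $u\times s$ block of ones has at most $(s-1)^{1/u}n^{2-1/u}+(u-1)n$ ones. Let $p(T)n^2$ be the number of off-diagonal entries of $A$ with magnitude greater than $T$. Then
$$p(T)\le4\sqrt{k/n}+2\exp\left(-\frac{T^2\log(n/k)}{6C^2k}\right).$$
Since $\log(n/k)/k\to\infty$, we obtain $9C^2p(3C)+\int_{3C}^{Ck}2T\,p(T)\,dT\to0$, as required. $\square$

Apply Theorem 7 to $B$ and pass to the subsequence. Write $B(x,y)=B_{\iota(x)\iota(y)}$, and let $w(x,y)$ be the *standard deviation* of $\nu_{xy}$.

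**Theorem 10.** *The function $w$ is an $r$-Welch kernel.*

**Proof:** Let $U(x,y)$ be the mean of $\nu_{xy}$, and let $V$ be any step function on an $L\times L$ grid. Given a bounded $g\ge0$, put $g_i=n\int_{\iota^{-1}(i)}g$. Let $V_{ij}$ be the mean of $V$ on $\iota^{-1}(i)\times\iota^{-1}(j)$ with weight $g(x)g(y)$, or zero if $g_ig_j=0$. The matrix $(V_{ij})$ has rank at most $L$. Hence the matrix
$$X_{ij}=\sqrt{g_ig_j}\,\big(\sqrt m\,(\Phi^T\Phi)_{ij}-V_{ij}\big)$$
has rank at most $m+L$, and so $(\operatorname{tr}X)^2\le(m+L)\|X\|_F^2$.

Uniformly in $i$, we have $X_{ii}=(1+o(1))\sqrt m\,g_i$. Divide the trace inequality by $(m+L)n^2$, replace $A$ by $B$ using Theorem 9, and apply Jensen's inequality on the fibres. This gives
$$\Big(\int g\Big)^2\le\frac1r\int g^2+\iint(B-V)^2g(x)g(y)\,dx\,dy+o(1).$$
After expanding the square, the last integral converges to $\iint\big(w^2+(U-V)^2\big)g(x)g(y)\,dx\,dy$. Letting $V\to U$ in $L^2$ proves (2). $\square$

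### B. From the Kernel to Sparse Signals

The kernel does not record the column norms. We remove their effect by building two families of sparse signals that use the same columns with the same weights.

**Theorem 11.** *Fix $\ell\geq2$, with $\ell\le k$ eventually. The following holds for almost every $x\in[0,1]^\ell$. Let $Y^\pm$ be symmetric matrices with zero diagonal and with $Y^\pm_{ab}\in\operatorname{supp}\nu_{x_ax_b}$ for $a\neq b$. Let $z^\pm$ be unit vectors with $|z_a^+|=|z_a^-|$ for all $a$. Then*
$$\liminf\frac{\delta\sqrt m}{\lfloor k/\ell\rfloor}\ \ge\ \frac{\langle z^+,Y^+z^+\rangle-\langle z^-,Y^-z^-\rangle}2. \tag{8}$$
*In particular, the left side is at least $\lambda_\ell(w)$.*

**Proof:** For each bounded open interval $I$ with rational endpoints, fix a continuous $f_I\ge0$ that is positive exactly on $I$. Take $x\in(0,1)^\ell$ such that each $(x_a,x_b)$ with $a\ne b$ is a Lebesgue point of every function $\int f_I\,d\nu_{xy}$. Given $\eta>0$, choose such intervals $I^\pm_{ab}=I^\pm_{ba}$ of length less than $\eta$ that contain $Y^\pm_{ab}$.

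Index the coordinates by $\mathbb Z_\ell$, and form a labelled graph $\Gamma$ on $\mathbb Z_\ell^2$. For all $u$ and all $a\ne b$:

- join $(a,u)$ to $(b,u)$ with label $I^+_{ab}$;
- join $(a,u+a)$ to $(b,u+b)$ with label $I^-_{ab}$.

No pair receives both kinds of label.

Place $\int f_I\,d\nu_{xy}$ on each edge labelled $I$. The product has positive integral. Indeed, if each vertex $(a,u)$ is placed independently in a shrinking interval around $x_a$, every factor converges in probability to a positive number. By the counting lemma and Theorem 9, there are $\Omega(n^{\ell^2})$ injections of the vertices of $\Gamma$ into $\{1,\dots,n\}$ that send every edge to an entry of $A$ lying in its label.

Partition $\{1,\dots,n\}$ at random into $\ell^2$ classes, one for each vertex of $\Gamma$. For some partition, $\Omega(n^{\ell^2})$ of the injections respect the classes. Join two indices in different classes unless their entry of $A$ violates a label. By Theorem 8, this graph contains a complete $\ell^2$-partite graph with parts of size $s=\lfloor k/\ell\rfloor=o(\log n)$. Every transversal of the parts is a clique, and so meets each class once. Hence each class contains exactly one part, which we call $S_{a,u}$.

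Define
$$\xi_u^+=\sum_az_a^+\mathbf 1_{S_{a,u}},\qquad \xi_u^-=\sum_az_a^-\mathbf 1_{S_{a,u+a}}.$$
These vectors are $k$-sparse and have squared norm $s$. Consider the two sums $\sum_u\langle\xi_u^\pm,A\xi_u^\pm\rangle$. Each diagonal block $S_{a,u}\times S_{a,u}$ occurs once in each sum, with the same coefficient $|z_a^\pm|^2$. These blocks cancel when we subtract, leaving
$$2\ell s\,\delta\sqrt m\ \ge\ \ell s^2\big(\langle z^+,Y^+z^+\rangle-\langle z^-,Y^-z^-\rangle-2\ell\eta\big).$$
Letting $\eta\to0$ proves (8).

Finally, let $Y^+_{ab}$ and $Y^-_{ab}$ be the largest and smallest points of the support. A standard deviation is at most half the range, so $(Y^+-Y^-)/2\ge W(x)$ entrywise. Take $z^+=z^-$ to be a nonnegative top eigenvector of $W(x)$. $\square$

### C. Proofs of the Converse Results

**Proof of Theorem 1:** Suppose that the Theorem fails for some $\epsilon$. Then there is a sequence with $3\le k=o(\log m)$ and $\delta<(1-\epsilon)\gamma_k(n/m)\mu$. Since $\gamma_k\le k-1$, it satisfies
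$$\delta\sqrt m<(1-\epsilon)(k-1). \tag{9}$$
Pass to a subsequence on which $n/m\to r\in[2,\infty]$, and on which $k$ is constant or tends to infinity. If $r$ is finite, then $\mu\sqrt m\to\sqrt{1-1/r}$, and Theorem 10 provides an $r$-Welch kernel $w$.

**Case 1: $r<\infty$ and $k$ is constant.** Theorem 11 with $\ell=k$ and Theorem 6 give $\liminf\delta/\mu\ge\gamma_k(r)$. Since $\gamma_k$ is upper semicontinuous, this is a contradiction.

**Case 2: $r<\infty$ and $k\to\infty$.** By Theorems 11 and 4, $\liminf\delta\sqrt m/k\ge(1-1/\ell)\Lambda(w)$ for every $\ell$. Hence, by Theorem 5,
$$\liminf\delta\sqrt m/k\ge\Lambda(w)\ge1-1/r. \tag{10}$$
But $\gamma_k(n/m)\mu\sqrt m/k\to1-1/r$, which is again a contradiction.

**Case 3: $r=\infty$.** Fix an integer $r_0>1/\epsilon$ and keep only $r_0m$ columns. This does not increase $\delta$. The estimates of Cases 1 and 2 then give $\delta\sqrt m\ge(1-o(1))(k-1)(1-1/r_0)$ along a subsequence, contradicting (9). $\square$

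**Proof of Theorem 3:** It suffices to prove the conclusion along any subsequence supplied by Theorem 7. By (10), $\Lambda(w)=1-1/r$. So, by Theorem 5, $r$ is an integer and $w$ is the balanced complete $r$-partite kernel.

Write the endpoints of $\operatorname{supp}\nu_{xy}$ as $M(x,y)\pm H(x,y)$, so that $H\ge w$. Let $\psi:[0,1]\to[-1,1]$ be measurable. Draw $x_1,\dots,x_\ell$ independently and uniformly. Given these points, draw independent signs $\sigma_a^+$ with mean $\psi(x_a)$ and $\sigma_a^-$ with mean zero. Apply (8) with
$$z^\pm=\sigma^\pm/\sqrt\ell,\qquad Y_{ab}^\pm=M(x_a,x_b)\pm\sigma_a^\pm\sigma_b^\pm H(x_a,x_b).$$
Take expectations and let $\ell\to\infty$. Repeating the argument with the two sign laws exchanged, we obtain
$$\iint w=1-\frac1r\ \ge\ \iint H+\frac12\left|\iint M(x,y)\psi(x)\psi(y)\,dx\,dy\right|.$$
Hence $H=w$ almost everywhere. Since $M$ is symmetric and $\psi$ is arbitrary, also $M=0$ almost everywhere.

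A distribution on $[-w,w]$ with variance $w^2$ is supported on $\{-w,w\}$. Theorem 7, applied to $|B|$ and $B^2$, now gives $\iint(|B|-w)^2\to0$.

For each $i$, choose an independent uniform point of $\iota^{-1}(i)$, and assign column $i$ to the part containing that point. With probability tending to one, the classes have size $(1+o(1))m$, and the required estimate holds with $|B_{ij}|$ in place of $\sqrt m\,|\langle\phi_i,\phi_j\rangle|$. Theorem 9 lets us replace $B$ by $A$. Normalizing the columns changes the off-diagonal entries of $A$ only by factors $1+O(\delta)$. $\square$

**Remark 1.** For real ETFs with $n/m\to r$, each $\nu_{xy}$ is supported on $\pm\sqrt{1-1/r}$. Then (2) forces $w\equiv\sqrt{1-1/r}$, and Theorem 11 gives $\delta\sim(k-1)\mu$. In the setting of the second statement of Theorem 2, ETFs therefore miss the optimum by the factor $\sqrt{r/(r-1)}$.

**Remark 2.** A complex $m\times n$ matrix defines a real $2m\times2n$ matrix whose RIP ratio of order $k$ is no larger. So Theorem 1 holds over $\mathbb C$ with an extra factor $1/\sqrt2$ in $\delta$. We do not claim that this is sharp.

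## V. Achievable Bounds for the RIP Ratio

**Proof of Theorem 2:** All four lower bounds follow from Theorem 1.

Let $\Phi$ be a union of $r$ mutually unbiased bases. Let $z$ be a $k$-sparse unit vector, with blocks $z_1,\dots,z_r$ corresponding to the bases. Then
$$\sqrt m\,\big|\|\Phi z\|_2^2-1\big|\le\|z\|_1^2-\sum_a\|z_a\|_1^2\le(1-1/r)k.$$
For $r=2$, the middle term equals $2\|z_1\|_1\|z_2\|_1$, which is at most $\sqrt{\lfloor k^2/4\rfloor}$. This proves the first two statements in dimensions where the bases exist.

For general $m$, the prime number theorem in progressions, with its error term, gives a prime $p\equiv3\pmod4$ such that $m'=(p+1)^2$ satisfies $0\le m'-m=O(m/\log^2m)$. There is a Paley Hadamard matrix of order $p+1$. For large $p$, there are also $r$ mutually orthogonal Latin squares of that order [20]. From these, the construction of Wocjan and Beth [21] gives $r$ mutually unbiased bases of $\mathbb R^{m'}$.

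Keep $rm$ of these vectors, project them onto a uniformly random $m$-dimensional subspace, and multiply by $\sqrt{m'/m}$. Apply the usual concentration bound for the discarded component, polarization, and a union bound. With positive probability, every Gram entry changes by
$$O\left(\frac{\sqrt{(m'-m)\log m}+\log m}{m}\right)=o(m^{-1/2}).$$
This changes each $k\times k$ principal submatrix by $o(k/\sqrt m)$ in norm, which proves the first two statements for all $m$.

The last two statements follow from Gershgorin's bound, under which $\delta$ is at most $k-1$ times the coherence. For the third, apply it to an ETF. For the fourth, apply it to $n$ vectors from the $m/2+1$ mutually unbiased bases of $\mathbb R^m$ given by Kerdock codes [22]. $\square$

## VI. Conclusions

For $n\geq 2m$ and $k=o(\log m)$, we have raised the structural bound from order $\sqrt k\,\mu$ to order $k\mu$, and identified asymptotically optimal matrices in three settings:

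1. At redundancy two, a pair of unbiased bases is optimal for every $k\ge3$.
2. At any fixed integer redundancy and growing $k$, mutually unbiased bases are optimal and essentially unique.
3. At redundancy at least $10^5k^2$, real ETFs are optimal whenever they exist.

Several questions remain. Our constant $c(\epsilon)$ comes from compactness and is not explicit, whereas the bound of [2] can be evaluated at every problem size. For non-integer $r>2$, Theorem 3 shows that the optimal constant exceeds $1-1/r$, but does not determine it. Finally, $r$ unbiased bases outperform a real ETF of the same redundancy once $k\ge2r$, and we do not know whether the optimal matrices change type near that point.
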